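\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, parskip, amsthm, dsfont, hyperref, tikz}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\t}{\mathbf{t}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\newcommand{\ladders}[2]{
\fill[gray!40] (-0.4,0) -- (0.4,0) -- (0,0.35) -- cycle;
\draw[line width=2pt] (0,0.35) -- (0,#1);
\draw[line width=2pt] (3.2,0) -- (3.2,#2);
\draw (0,#1) -- (0,2.9) -- (3.2,2.9) -- (3.2,#2);
\foreach \i in {0,1} {\draw (0.7+0.3*\i,0) -- (0.7+0.3*\i,#1+0.12*\i) -- (0,#1+0.12*\i);}
\foreach \i in {0,...,3} {\draw (2.9-0.3*\i,0) -- (2.9-0.3*\i,#2+0.12*\i) -- (3.2,#2+0.12*\i);}
\node[below] at (0,0) {$A_0$};
\node[below] at (3.2,0) {$B_0$};}

\title{Multimodal coalescent likelihoods and worst-case lower bounds for phylogenetic zig-zag sampling}
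\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove worst-case lower bounds for the zig-zag process on the Kingman coalescent posterior, under the infinite sites model with a flat prior on the mutation rate $\theta$.
For infinitely many $n$, we construct samples of $n$ sequences with at most $n$ mutations whose likelihood for $\theta$ has two regions of comparable mass separated by a valley of depth at least $e^{cn}$.
On these samples the zig-zag process takes exponential time to mix, for every choice of speeds bounded by one.
This remains true if we add exact draws of the tree given $\theta$, exact draws of $\theta$ given the tree, and Metropolis coupling with subexponentially many heated chains.
No valley is deeper than $n^n$, or than $2^n$ when the data resolve the topology up to clades of identical sequences, as ours do.
We also exhibit a single ultrametric tree whose data, with high probability, force a mixing time of at least $e^{c \sqrt{n}}$ on the same zig-zag processes, with or without subtree-prune-regraft moves.
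\end{abstract}

\section{Introduction}\label{intro}

The zig-zag process \cite{BFR19} was extended to spaces of trees by \cite{Kos22}.
The most successful application in that paper is to the coalescent \cite{Kin82} under the infinite sites model \cite{Wat75}, with a flat prior on the mutation rate $\theta$.
There the process outperformed Metropolis--Hastings by one to three orders of magnitude in simulations.
Its weak point was the $\theta$-marginal.
The paper attributes this to dependence between $\theta$ and the branch lengths, and puts forward two remedies: interleaved Metropolis--Hastings updates, and state-dependent speeds \cite{VR23}.

We show that there is a limit to what such improvements can achieve.
We construct data sets on which the likelihood of $\theta$, with the tree integrated out, has an exponentially deep valley (Theorem \ref{thm_valley}).
Crossing it takes exponential time for any sampler built from continuous motion at subexponential speed, arbitrary updates of the tree, arbitrary updates of $\theta$, and moves which rescale the two in opposite directions.
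The valley has exponentially small mass under every heated version of the posterior, so Metropolis coupling \cite{Gey91} with subexponentially many chains does not help (Theorem \ref{thm_slow}).
The data determine the tree topology up to one clade of identical sequences.
Among data sets of that kind, the exponential order of the depth is optimal (Proposition \ref{prop_depth}).

These data sets are far from clock-like.
Our second example is generated by the correct mutation model on a single ultrametric tree, although not on a tree which is typical under the coalescent.
With high probability, both the zig-zag process and the hybrid method of \cite{Kos22} then need time $e^{c \sqrt{n}}$, at bounded speeds and update rates, to reverse the order in age of two clades (Theorem \ref{thm_clock}).

The closest earlier lower bounds are those of \cite{MV06} and \cite{SV07}.
They use data from a mixture of two five-leaf trees under a finite sites model, and apply to chains which rearrange the tree locally.
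The obstacle is conflict between sites, which cannot occur under the infinite sites model.
In contrast, \cite{SV11} prove rapid mixing for a subtree-prune-regraft (SPR) chain when the data come from one tree with short branches of comparable lengths, and the sequences are sufficiently long.
Without data, the known mixing times on tree spaces are polynomial \cite{SP22, FT26}.
Recent lower bounds for piecewise deterministic samplers \cite{Che26, LL26} concern targets on $\R^d$.
Multiple maxima of finite sites likelihoods, as functions of branch lengths, were found by \cite{Ste94, CHHP00, DM17}.
The likelihood of $\theta$ is a different object, whose computation is a classical problem in population genetics \cite{GT94, SD00}.
We know of no earlier proof that it can be multimodal under the infinite sites model, and of no earlier superpolynomial bound on a mixing time in that model.

In both of our examples the obstacle is the coalescent prior, which makes node heights repel each other.
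The first example turns this repulsion into a first-order phase transition in $\theta$.
Such transitions are known to slow down cluster algorithms and tempering for the Potts model \cite{GJ99, BR04, WSH09}, and it is also well known that non-reversibility cannot remove a bottleneck \cite{CLP99}.
Our contribution is to show that the infinite sites posterior has bottlenecks of this kind.

Section \ref{setting} introduces the posterior and the samplers.
Section \ref{ladder} gives the exponential lower bound, and Section \ref{depth} the corresponding upper bounds.
Section \ref{clock} treats data from a single tree, and Section \ref{discussion} discusses the scope of the results.
The longer proofs are collected in the appendix.

\section{The posterior and a class of samplers}\label{setting}

We keep the notation of \cite{Kos22}.
A tree with $n \geq 5$ leaves consists of a ranked topology $E_n$ and holding times $\t_n = ( t_1, \ldots, t_{ n - 1 } )$, and is regarded as a point of $\tau$-space \cite{GD16}.
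We write $T_k := t_{ n + 1 - k }$ for the time during which there are $k$ lineages.
The data $D_n$ record which leaves carry each of $M \geq 1$ mutations.
A tree is consistent with $D_n$ if each of these sets of leaves is a clade.
Its branch $\gamma$ then has a length $l_\gamma$ and a number of mutations $m_\gamma$.
With a flat prior on $\theta$, the posterior density on consistent trees is
\begin{equation}\label{pi}
\pi( E_n, \t_n, \theta ) \propto \prod_\gamma ( \theta l_\gamma )^{ m_\gamma } \exp\Big( - \sum_{ k = 2 }^n q_k T_k \Big), \qquad q_k := \frac{ k ( k - 1 + \theta ) }{ 2 }.
\end{equation}

The sum in the exponent equals $U + \theta L / 2$, where $U := \sum_k \binom{ k }{ 2 } T_k$ comes from the prior and $L := \sum_k k T_k$ is the total branch length.
In terms of the heights $h_v$ of the $n - 1$ internal nodes,
\begin{equation}\label{heights}
L = h_{ \text{root} } + \sum_v h_v, \qquad U = \sum_{ \{ v, v' \} } \min\{ h_v, h_{ v' } \} = \min_r \sum_v r( v ) h_v.
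\end{equation}
Here $\{ v, v' \}$ ranges over unordered pairs with $v = v'$ allowed, and $r$ over bijections from the internal nodes to $\{ 1, \ldots, n - 1 \}$.
Indeed, both formulas for $U$ give weight $j$ to the $j$th highest node.
For fixed $\theta$ and a fixed unranked topology, every factor of \eqref{pi} is log-concave in the heights except $e^{ -U }$, which is log-convex.
This is the repulsion that we exploit.

For $\beta \in ( 0, 1 ]$, let $\pi_\beta \propto \pi^\beta$ be the heated posterior and $\ell_\beta$ the density of its $\theta$-marginal.
Thus $\ell := \ell_1$ is proportional to the likelihood of $\theta$.
Rescaling the holding times by $\beta$ gives
\begin{equation}\label{marginal}
\ell_\beta( \theta ) \propto G_\beta( \theta ) e^{ - \psi_n( \theta ) }, \quad
G_\beta( \theta ) := \sum_{ E_n } \bbE\Big[ \prod_\gamma ( \theta l_\gamma )^{ \beta m_\gamma } \Big], \quad
\psi_n( \theta ) := \sum_{ j = 1 }^{ n - 1 } \log\Big( 1 + \frac{ \theta }{ j } \Big),
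\end{equation}
where the first sum is over consistent ranked topologies, and the expectation is over independent $T_k \sim \operatorname{Exp}( q_k )$.

By a \emph{sampler} for $\pi_\beta$ we mean a Markov process $( X_t, V_t )_{ t \geq 0 }$, where $X = ( E_n, \t_n, \theta )$ and $V$ is an auxiliary variable, with the following properties.
\begin{enumerate}
\item It has a stationary law whose $X$-marginal is $\pi_\beta$.
\item At the times of an independent Poisson process of rate $\kappa \geq 0$ it makes an \emph{update}, that is, a step of a Markov kernel which preserves the stationary law.
\item Between updates the tree moves continuously in $\tau$-space, and $( \t_n, \theta )$ is absolutely continuous with a velocity $\dot X$ determined by $( X, V )$.
\end{enumerate}
Its \emph{activity} is $\omega := \kappa + \bbE[ \| \dot X \|_\infty^2 ]^{ 1 / 2 }$, with the expectation taken in stationarity.
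Its mixing time is the first $t$ at which the law of $X_t$ is within $1/4$ of the target in total variation, for every initial law.

The zig-zag process with speeds $| v_1 |, \ldots, | v_n |$ is a sampler by \cite[Proposition 1]{Kos22}, with $\omega = \max_i | v_i |$.
Its velocity flips and boundary crossings are not updates, because they do not interrupt the continuous motion.
The hybrid method of \cite{Kos22} adds updates of $\theta$ and SPR moves at rate $\kappa$.
A discrete-time algorithm run at the times of a unit-rate Poisson process has $\omega = 1$, and $V$ can record its position in a systematic scan.

\begin{rmk}
The product $\omega t$ does not depend on the unit of time, and a lower bound on it is a lower bound on work.
To see this for the zig-zag process, let $x$ be its fastest coordinate.
In stationarity, with probability at least $1/4$, this coordinate is decreasing and is at most $2 \bbE[ x ]$.
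It must then flip or hit a boundary within time $2 \bbE[ x ] / \omega$.
Hence events occur at mean rate at least $\omega / ( 8 \bbE[ x ] )$, and $\bbE[ x ] = O( M + n )$ by parts (c) and (d) of Lemma \ref{lem_basic} in the appendix.
\end{rmk}

We will use the following form of the usual bottleneck bound.

\begin{prop}\label{prop_flux}
Consider a stationary sampler for $\pi_\beta$, a set $\cB$ of values of $X$, and a function $f$ of $X$ with values in $[ 0, 1 ]$.
Suppose that $f( X_t )$ is absolutely continuous between updates, with derivative at most $\alpha \| \dot X_t \|_\infty \mathds{1}_{ \cB }( X_t )$ in modulus, and that no update which starts and ends outside $\cB$ changes $f$.
Then the total variation of the path $f( X )$ on $[ 0, t ]$ has mean at most $( \alpha + 2 ) \omega t \pi_\beta( \cB )^{ 1 / 2 }$.
\end{prop}
\begin{proof}
The continuous motion contributes at most $\alpha \omega t \pi_\beta( \cB )^{ 1 / 2 }$ by the Cauchy--Schwarz inequality.
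The states before and after an update both have law $\pi_\beta$, so updates contribute at most $2 \kappa t \pi_\beta( \cB )$.
\end{proof}

\section{A multimodal likelihood for the mutation rate}\label{ladder}

Fix integers $K \geq \mu \geq 4$ and $N \geq 2$, and let $n := N + 3 K + 1$.
Split the leaves into two disjoint sets $A_K$ and $B_{ 2 K }$, each the last member of a chain, or \emph{ladder}:
\begin{equation*}
A_0 \subset A_1 \subset \ldots \subset A_K, \quad | A_i | = N + i, \qquad B_0 \subset B_1 \subset \ldots \subset B_{ 2 K }, \quad | B_i | = 1 + i.
\end{equation*}
The \emph{ladder data} have $4 \mu K$ mutations carried by exactly the leaves of $A_0$, and $9 \mu K$ carried by $B_0$.
They also have one mutation for each $A_i$ and each $B_i$ with $i \geq 1$.
Thus $M = ( 13 \mu + 3 ) K$.
We identify a clade with its top node.
We call the branches above $A_0$ and $B_0$ \emph{heavy}, and the other $3 K$ branches with mutations \emph{light}.

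\begin{figure}[ht]
\centering
\begin{tikzpicture}
\ladders{2.3}{0.8}
\begin{scope}[xshift=6cm]
\ladders{0.9}{2.2}
\end{scope}
\end{tikzpicture}
\caption{Two trees consistent with the ladder data, drawn with $K = 2$. Heavy branches are bold, and the triangle stands for $N$ identical sequences. The arrangement on the left gives rise to $\Phi_1$, and the one on the right to $\Phi_2$.}
\label{fig_ladder}
\end{figure}

The idea is shown in Figure \ref{fig_ladder}.
When $\mu$ is large, the mergers of each ladder form a tight block on top of its heavy branch.
The two blocks repel, so one of them sits well above the other, and the preferred order depends on $\theta$.
To make this precise, let $\Phi := \max\{ \Phi_1, \Phi_2 \}$, where
\begin{equation*}
\Phi_1( z ) := 4 \log \frac{ z }{ z + 1 } + 9 \log \frac{ z }{ z + 4 }, \qquad \Phi_2( z ) := 4 \log \frac{ z }{ z + 5 } + 9 \log \frac{ z }{ z + 2 }.
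\end{equation*}

\begin{prop}\label{prop_ladder}
Let $I \subset ( 0, \infty )$ be a compact interval.
For the ladder data, $\beta \in [ 1 / \mu, 1 ]$ and $z \in I$,
\begin{equation*}
\log G_\beta( K z ) = g + \beta \mu K \Phi( z ) + O( K \log \mu ),
\end{equation*}
where $g$ does not depend on $z$, and the implied constant depends only on $I$.
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

The function $\Phi$ has a convex kink where $\Phi_1$ and $\Phi_2$ cross.
The $N$ identical sequences do not affect $\Phi$, but they tilt the likelihood through $\psi_n( K z ) \approx K z \log( n / K )$.
A suitable choice of $N$ turns the kink into a valley.

\begin{thm}\label{thm_valley}
There are constants $\mu$, $c > 0$ and $0 < z_- < z_+$ with the following property.
For every large $K$ there is an $N$ such that the ladder data have $M \leq n = O( K )$ and
\begin{gather*}
\pi( \theta < K z_- ) \geq 1 / 3, \qquad \pi( \theta > K z_+ ) \geq 1 / 3, \\
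\pi_\beta( K z_- \leq \theta \leq K z_+ ) \leq e^{ - c n } \quad \text{for every } \beta \in ( 0, 1 ].
\end{gather*}
Moreover, there are $\theta_0 < K z_-$ and $\theta_1 > K z_+$ such that $\ell \leq e^{ - c n } \min\{ \ell( \theta_0 ), \ell( \theta_1 ) \}$ throughout $[ K z_-, K z_+ ]$.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

Call a sampler \emph{blockwise} if each update leaves at least one of $\theta$, $\t_n$ and $\theta \t_n$ unchanged.
The zig-zag, hybrid and Metropolis--Hastings algorithms of \cite{Kos22} are blockwise, as are zig-zag processes with state-dependent speeds.
So is the \emph{exact Gibbs sampler}, which alternately draws the whole tree given $\theta$, and $\theta$ given the tree.

In a \emph{Metropolis coupling}, samplers for $\pi_{ \beta_1 }, \ldots, \pi_{ \beta_R }$ run side by side, with $\beta_1 = 1$ and arbitrary $\beta_2, \ldots, \beta_R \in ( 0, 1 ]$.
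At the times of a further Poisson process, of any rate, their $X$-components are permuted by a kernel which preserves the product of their stationary laws.
A single sampler is the case $R = 1$.

\begin{thm}\label{thm_slow}
There is a $c > 0$ such that the following holds for the data of Theorem \ref{thm_valley} when $K$ is large.
Consider a Metropolis coupling of $R \geq 1$ blockwise samplers, each of activity at most $\omega$.
There is an initial law, with density at most 3 relative to the stationary law, such that for all $t \geq 0$,
\begin{equation*}
\big\| \operatorname{Law}( X_t^1, \ldots, X_t^R ) - \pi_{ \beta_1 } \otimes \cdots \otimes \pi_{ \beta_R } \big\|_{ \mathrm{TV} } \geq \frac{ 1 }{ 3 } - R ( 1 + \omega t ) e^{ - c n }.
\end{equation*}
In particular, every blockwise sampler for $\pi$ has mixing time $e^{ \Omega( n ) } / \omega$.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

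\section{The depth of a valley}\label{depth}

Define the \emph{depth} of a data set as
\begin{equation*}
\Delta := \sup_{ \theta_0 < \theta < \theta_1 } \frac{ \min\{ \ell( \theta_0 ), \ell( \theta_1 ) \} }{ \ell( \theta ) } \geq 1.
\end{equation*}
A unimodal likelihood has $\Delta = 1$, while the data of Theorem \ref{thm_valley} have $\Delta \geq e^{ c n }$.
Call a data set \emph{resolved} if every repeated sequence carries a mutation found in no other sequence, and only one unranked topology is consistent with the distinct sequences.
The ladder data are resolved.

\begin{prop}\label{prop_depth}
Every data set has $\Delta \leq n^n$, and every resolved data set has $\Delta \leq 2^n$.
The mutation rates visited by the exact Gibbs sampler form a reversible chain whose inverse spectral gap is $O( n^2 ( M + n )^2 \Delta^2 )$.
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

Thus the largest depth of a resolved data set is $e^{ \Theta( n ) }$ for the sample sizes of Theorem \ref{thm_valley}.
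Also, on resolved data with at most exponentially many mutations, the exact Gibbs sampler converges from any initial law of bounded relative density in time $e^{ O( n ) }$.
Hence, for such data, the exponent in Theorem \ref{thm_slow} can only be improved by a constant factor.

\section{Data from a single ultrametric tree}\label{clock}

Fix a large constant $\Lambda$ and let
\begin{equation*}
s := \lfloor ( n e^{ - \Lambda } / \Lambda )^{ 1 / 2 } \rfloor, \qquad m := \Lambda^3 s^2, \qquad N := n - 2 s + 1.
\end{equation*}
We describe a tree whose branch lengths are measured in expected numbers of mutations.
Its root has height $2 m$ and two child clades, $A$ and $B$.
Each of them is a star of height $m$ with $s$ tips.
One tip of $A$ is a clade $C$ of $N$ leaves and height zero, and the other tips are single leaves.
There are $2 s + 2$ branches of length $m$, which we call \emph{long}.
Let $\mathcal{T}_n$ be any ultrametric binary resolution of this tree in which the long branches have lengths within $1 / n$ of $m$, and the other branches have total length at most $1 / n$.
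It represents two rapid radiations of the same age, together with one sequence which has been sampled many times.

Call a sampler \emph{$d$-local} if each update is of one of two kinds.
The first keeps the topology, multiplies all heights by a common positive factor, and changes $\theta$ arbitrarily.
The second keeps $\theta$ and changes the lengths of at most $d$ pendant branches, with no restriction on the rest of the tree.
An SPR move changes at most three pendant lengths, so the zig-zag process and the hybrid method of \cite{Kos22} are 3-local.

\begin{thm}\label{thm_clock}
There are constants $\Lambda$ and $c > 0$ such that, with probability tending to one as $n \to \infty$, infinite sites data generated on $\mathcal{T}_n$ have the following property.
There are sets $\cM_+ \subset \{ h_A > h_B \}$ and $\cM_- \subset \{ h_A < h_B \}$ such that every $c \sqrt{ n }$-local sampler for $\pi$, started from its stationary law conditioned on either set, keeps the sign of $h_A - h_B$ throughout $[ 0, t ]$ with probability at least $1 - \omega t e^{ - c \sqrt{ n } }$.
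In particular, its mixing time is at least $e^{ c \sqrt{ n } } / ( 4 \omega )$.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

\begin{rmk}
The scale $\sqrt{ n }$ comes from a balance of two effects.
Pulling a star apart lengthens a branch without mutations, which costs of order $\theta$ per unit of height in the log-density.
The repulsion among its $s$ mergers gains of order $s^2$.
The stars stay rigid because $s^2$ is a small fraction of $\theta$, and $\theta$ is of order $n$.
\end{rmk}

\section{Discussion}\label{discussion}

We have shown that the infinite sites coalescent posterior can be exponentially hard for the zig-zag process, even though all sites agree on a tree.
The dependence between the mutation rate and the tree noted in \cite{Kos22} can be more than a correlation along a ridge.
For the ladder data, a perfect sampler of trees given $\theta$ would not remove the bottleneck, and neither would rescaling moves or heating of the posterior.

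These are asymptotic, worst-case results.
The constants produced by our proofs are very small, and neither example resembles a typical draw from the coalescent.
They do not contradict the simulations in \cite{Kos22}, and we do not claim that they explain the tail behavior seen there.

Some methods fall outside Theorem \ref{thm_slow}.
Examples are updates which change $\theta$ and the relative node heights at once, and heating of the likelihood alone.
The bound is also uninformative for state-dependent speeds whose root mean square is exponentially large.
Theorem \ref{thm_clock} does not cover heating, or updates which move a whole clade, such as the joint update of holding times in the Metropolis--Hastings algorithm of \cite{Kos22}.
The examples suggest that moves which exchange the ages of two clades while adjusting $\theta$ would be a useful complement to zig-zag dynamics.

We do not know whether unresolved data can have depth $e^{ \Omega( n \log n ) }$, or whether $\sqrt{ n }$ is the largest possible exponent for data from a single ultrametric tree.

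\section*{Appendix}

We begin with some facts which hold for all data sets.

\begin{lem}\label{lem_basic}
Let $\beta \in ( 0, 1 ]$.
\begin{enumerate}
\item[(a)] $G_\beta$ is bounded and nondecreasing, $\theta^{ - \beta M } G_\beta( \theta )$ is nonincreasing, and $\theta^{ n - 1 } \ell( \theta )$ is nondecreasing. In particular, $\pi_\beta$ is proper.
\item[(b)] $\theta \psi_n'( \theta )$ is increasing, and $\theta \log \frac{ n }{ 1 + \theta } \leq \theta \psi_n'( \theta ) \leq \psi_n( \theta ) \leq \theta + \theta \log( 1 + n / \theta )$.
\item[(c)] $\bbE_\pi[ U + \theta L / 2 \mid \theta ] = M + n - 1$, and
\begin{equation*}
\frac{ M - ( n - 1 ) \theta }{ \theta + 1 } \leq \frac{ \theta \ell'( \theta ) }{ \ell( \theta ) } \leq \frac{ ( n - 1 ) ( M - \theta ) }{ \theta + n - 1 }.
\end{equation*}
\item[(d)] If $\theta^p \ell_\beta( \theta )$ is nonincreasing on $[ \theta_*, \infty )$, then $\pi_\beta( \theta \geq r \theta_* ) \leq r^{ 1 - p }$ for $r \geq 1$.
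\end{enumerate}
\end{lem}
\begin{proof}
(a) The integrand of $G_\beta$ is nondecreasing in each $T_k$.
As $\theta$ grows, the rate $q_k$ of $T_k$ increases, while the rate $q_k / \theta$ of $\theta T_k$ decreases to $k / 2$.
Also, $\theta^{ n - 1 } e^{ - \psi_n( \theta ) }$ is increasing and bounded.

(b) We have $\theta \psi_n' = \sum_j \theta / ( j + \theta )$ and $\theta / ( j + \theta ) \leq \log( 1 + \theta / j )$.
The outer inequalities follow by comparing sums with integrals.

(c) The product in \eqref{pi} is homogeneous of degree $M$ in $\t_n \in \R^{ n - 1 }$ and the exponent is linear.
Hence $U + \theta L / 2$ has the Gamma$( M + n - 1, 1 )$ law given $\theta$.
Now use $\theta \ell' / \ell = M - \bbE_\pi[ \theta L / 2 \mid \theta ]$ and $L / 2 \leq U \leq ( n - 1 ) L / 2$.

(d) We have $\int_{ r \theta_* }^\infty \ell_\beta = r \int_{ \theta_* }^\infty \ell_\beta( r \theta ) \rmd \theta \leq r^{ 1 - p } \int_{ \theta_* }^\infty \ell_\beta$.
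\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_ladder}]
A consistent ranked topology consists of a ranked topology on $A_0$ and a \emph{shuffle}, that is, an interleaving of the mergers in $A_K$ with those in $B_{ 2 K }$.
The density \eqref{pi} does not depend on the former, so we drop that constant factor and sum over shuffles only.
Put $\theta = K z$ and
\begin{equation*}
e^g := K^{ - 3 \beta K } ( 8 \beta \mu / e )^{ 4 \beta \mu K } ( 9 \beta \mu / e )^{ 9 \beta \mu K }.
\end{equation*}
Up to factors $1 + O( 1 / K )$,
\begin{equation}\label{rates}
\begin{aligned}
q_K &\approx K^2 ( z + 1 ) / 2, & q_{ 3 K } - q_K &\approx K^2 ( z + 4 ), \\
q_{ 3 K } - q_{ 2 K } &\approx K^2 ( z + 5 ) / 2, & q_{ 2 K } &\approx K^2 ( z + 2 ),
\end{aligned}
\end{equation}
and the same holds if all indices are increased by 2.

\emph{Upper bound.}
Fix a shuffle.
Give each branch with mutations a weight $\rho_\gamma > 0$, and let $w_k$ be the total weight of the branches which span $T_k$.
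If $w_k < q_k$ for all $k$, then the inequality $x^p \leq ( p / e \rho )^p e^{ \rho x }$ gives
\begin{equation}\label{chernoff}
\bbE\Big[ \prod_\gamma ( \theta l_\gamma )^{ \beta m_\gamma } \Big] \leq \prod_{ \gamma : m_\gamma > 0 } \Big( \frac{ \beta m_\gamma \theta }{ e \rho_\gamma } \Big)^{ \beta m_\gamma } \prod_{ k = 2 }^n \Big( 1 - \frac{ w_k }{ q_k } \Big)^{ -1 }.
\end{equation}

For $i \geq 0$, the branch above $A_i$ only spans times with at least $K - i + 2$ lineages, and the branch above $B_i$ only times with at least $2 K - i + 2$.
For $i \geq 1$, give these light branches the weights $q_{ K - i + 2 } / \mu$ and $q_{ 2 K - i + 2 } / \mu$.
At most two light branches span $T_k$, so they contribute at most $( 2 / \mu ) \min\{ q_k, q_{ 3 K } \}$ to $w_k$.
Since $\theta / q_k \leq 2 / k$, their factors in \eqref{chernoff} multiply to at most $( 2 \mu )^{ 3 K } ( K ! )^{ - 3 \beta } = K^{ - 3 \beta K } e^{ O( K \log \mu ) }$.

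Let $j \geq 2 K + 2$ be the number of lineages just below the node $B_1$, so that the branch above $B_0$ spans $T_j, \ldots, T_n$.
The weights $\rho_A$ and $\rho_B$ of the heavy branches depend on the order of $A_1$ and $B_1$.
\begin{enumerate}
\item If $B_1$ is below $A_1$, then $j \geq 3 K + 2$. Put $J := j / ( 3 K )$ and
\[ ( \rho_A, \rho_B ) := ( 1 - 3 / \mu ) \big( q_K, \, J ( q_{ 3 K } - q_K ) \big). \]
As $q_k / k$ is increasing, $q_K + J ( q_{ 3 K } - q_K ) \leq J q_{ 3 K } \leq q_j$.
\item If $A_1$ is below $B_1$, then $j \leq 3 K + 1$, and the branch above $A_0$ only spans times with at least $3 K + 2$ lineages. Put $J := 1$ and
\[ ( \rho_A, \rho_B ) := ( 1 - 3 / \mu ) \big( q_{ 3 K } - q_{ 2 K }, \, q_{ 2 K } \big). \]
\end{enumerate}
In both cases $w_k / q_k \leq ( 1 - 1 / \mu ) x_k$, where $x_k := \min\{ 1, q_{ 3 K } / q_k \}$ for $k < j$ and $x_k := \min\{ 1, J q_{ 3 K } / q_k \}$ for $k \geq j$.
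Since $\sum_{ k > r } 1 / q_k \leq 2 / r$,
\begin{equation*}
\sum_k x_k \leq 3 K + \frac{ 2 q_{ 3 K } }{ 3 K } + \frac{ 2 J q_{ 3 K } }{ j - 1 } = O( K ).
\end{equation*}
By convexity, $- \log( 1 - ( 1 - 1 / \mu ) x ) \leq x \log \mu$ on $[ 0, 1 ]$.
The last product in \eqref{chernoff} is therefore $e^{ O( K \log \mu ) }$, whatever the value of $N$.

We evaluate the heavy factors using \eqref{rates}.
The factors $1 - 3 / \mu$ and $1 + O( 1 / K )$ are raised to powers of at most $13 \mu K$, and so contribute $e^{ O( K ) }$.
In case $i \in \{ 1, 2 \}$, it follows that \eqref{chernoff} is at most
\begin{equation*}
J^{ - 9 \beta \mu K } \exp\{ g + \beta \mu K \Phi_i( z ) + O( K \log \mu ) \}.
\end{equation*}
Given $j$, a shuffle is determined by the ranks of $B_2, \ldots, B_{ 2 K }$.
Hence there are at most $\binom{ j }{ 2 K - 1 } \leq e^{ O( K ) } J^{ 2 K }$ such shuffles.
Since $\beta \mu \geq 1$, we have $\sum_j J^{ 2 K - 9 \beta \mu K } \leq \sum_j J^{ -2 } = O( K )$, and the upper bound follows.

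\emph{Lower bound.}
The difference $\Phi_1 - \Phi_2 = 4 \log \frac{ z + 5 }{ z + 1 } - 9 \log \frac{ z + 4 }{ z + 2 }$ tends to $\log( 625 / 512 ) > 0$ as $z \to 0$, and to $0$ as $z \to \infty$.
Its derivative has the sign of $z^2 + 6 z - 19$.
Therefore
\begin{equation}\label{crossing}
\Phi_1 - \Phi_2 \text{ has a single zero } z_* < 3, \text{ and its derivative there is negative.}
\end{equation}

Suppose that $z \leq z_*$, and put $a := 8 \beta \mu / ( K ( z + 1 ) )$ and $b := 9 \beta \mu / ( K ( z + 4 ) )$, so that $a > b$.
Use the shuffle which completes $A_0$, then $B_{ 2 K }$, and then $A_K$.
Consider the event that $T_{ 3 K + 2 } \geq b$, $T_{ K + 2 } \geq a - b$, and $T_k \geq K^{ -2 }$ for all $k \leq 3 K + 1$.
By \eqref{rates}, its probability is at least
\begin{equation*}
\exp\{ - q_{ K + 2 } a - ( q_{ 3 K + 2 } - q_{ K + 2 } ) b - O( K ) \} = \exp\{ - 13 \beta \mu K - O( K ) \}.
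\end{equation*}
On this event the heavy branches have lengths at least $a$ and $b$, and the light branches have lengths at least $K^{ -2 }$.
Thus
\begin{equation*}
G_\beta( \theta ) \geq ( \theta a )^{ 4 \beta \mu K } ( \theta b )^{ 9 \beta \mu K } ( z / K )^{ 3 \beta K } e^{ - 13 \beta \mu K - O( K ) } = \exp\{ g + \beta \mu K \Phi_1( z ) + O( K ) \}.
\end{equation*}
If $z > z_*$, put $a := 8 \beta \mu / ( K ( z + 5 ) )$ and $b := 9 \beta \mu / ( K ( z + 2 ) )$, so that $b > a$.
Use the shuffle which completes $A_K$ first, and require $T_{ 3 K + 2 } \geq a$ and $T_{ 2 K + 2 } \geq b - a$ in place of the first two conditions.
The same calculation gives the bound with $\Phi_2$.
\end{proof}

To balance the two sides of the valley, we need to know the effect of adding one identical sequence.
For the ladder data with $n = N + 3 K + 1$, let $Z_N( \theta )$ be the sum over shuffles of $\int \prod_\gamma l_\gamma^{ m_\gamma } \exp( - \sum_k q_k T_k ) \rmd \t_n$.
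Thus $\ell( \theta ) \propto \theta^M Z_N( \theta )$.

\begin{lem}\label{lem_step}
For all $\theta > 0$, $( 1 - 6 K / n ) q_{ n + 1 } Z_{ N + 1 } \leq Z_N \leq q_{ n + 1 } Z_{ N + 1 }$.
\end{lem}
\begin{proof}
Work with $n + 1$ leaves.
Let $b$ be the height of $B_1$, which is the length of the branch above $B_0$, and let $p := 9 \mu K$.
Write $Z_{ N + 1 } = \int_0^\infty b^p \phi( b ) \rmd b$ by integrating out the other heights, and put $Z' := \int_0^\infty p b^{ p - 1 } \phi( b ) \rmd b$.

The branch above $B_0$ is the only one with mutations which spans $T_{ n + 1 }$.
Integrate by parts in $T_{ n + 1 }$.
The boundary term vanishes if the first merger is $B_1$.
Otherwise the first merger is in $A_0$, and the boundary term is the integrand of the corresponding shuffle for $N$.
This gives an instance of the recursion of \cite{EG87}:
\begin{equation*}
q_{ n + 1 } Z_{ N + 1 } = Z_N + Z'.
\end{equation*}

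Raising $B_1, \ldots, B_{ 2 K }$ and the root by $x > 0$ shortens no branch.
By \eqref{heights}, it increases $U + \theta L / 2$ by at most $\rho x$, where $\rho := 3 K ( n + \theta )$.
Hence $\phi( b + x ) \geq e^{ - \rho x } \phi( b )$, and
\begin{equation*}
Z_{ N + 1 } = \int_0^\infty p b^{ p - 1 } \int_0^\infty \phi( b + x ) \rmd x \, \rmd b \geq Z' / \rho.
\end{equation*}
The lemma follows because $\rho \leq ( 6 K / n ) q_{ n + 1 }$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_valley}]
Each $\Phi_i$ is strictly concave, with a derivative which decreases from $\infty$ to $0$.
For $\lambda > 0$, the function $\Phi_i( z ) - \lambda z$ therefore has a unique maximizer, and its maximum $V_i( \lambda )$ is continuous in $\lambda$.
For large $\lambda$ both maximizers are below $z_*$, so $V_1 > V_2$ by \eqref{crossing}.
For small $\lambda$ both are above $z_*$, so $V_1 < V_2$.
Fix $\lambda$ with $V_1( \lambda ) = V_2( \lambda ) =: V$.
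The two maximizers differ, as otherwise $\Phi_1 - \Phi_2$ and its derivative would have a common zero.
Hence $\Phi( z ) - \lambda z$ attains its maximum $V$ at exactly two points $z_1 < z_2$.

Choose $z_1 < z_- < z_+ < z_2$.
Choose $\delta \in ( 0, \lambda ( z_- - z_1 ) )$ such that $\Phi( z ) - \lambda z \leq V - \delta$ on $[ z_-, z_+ ]$, and $\eta \in ( 0, \lambda / 2 )$ with $\eta z_2 \leq \delta / 2$.
Let $I = [ \underline z, \overline z ]$, where $\underline z < z_1$, $\Phi( \underline z ) \leq V$, $\overline z > z_2$ and $\lambda \overline z \geq 68$.
We take $\mu$ large in terms of these constants, and then $K$ large.

Consider all $N$ for which $\lambda' := \mu^{ -1 } \log( n / K )$ is within $\eta$ of $\lambda$.
For these, $M \leq 16 \mu K \leq n \leq e^{ 2 \lambda \mu } K$, so it is enough to prove the bounds with $e^{ -K }$ in place of $e^{ - c n }$.
By Lemma \ref{lem_basic}(b), both $\psi_n( \theta )$ and $\theta \psi_n'( \theta )$ equal $\mu K \lambda' z + O( K )$ at $\theta = K z$, for $z \in I$.
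Proposition \ref{prop_ladder} then gives, for $\beta \geq 1 / \mu$ and $z \in I$,
\begin{equation}\label{profile}
\log \ell_\beta( K z ) = \text{const} + \mu K \{ \beta \Phi( z ) - \lambda' z \} + O( K \log \mu ).
\end{equation}
When $\mu$ is large, any fixed gap between values of the expression in braces dominates the error term.
It also dominates the polynomial factors incurred in passing from densities to probabilities, which we do by integrating over a unit interval at $K z_1$ or $K z_2$.

\emph{The valley.}
For $z \in [ z_-, z_+ ]$, the expression in braces, minus its value at $z_1$, equals
\begin{equation*}
\beta \{ \Phi( z ) - \lambda z - V \} - ( 1 - \beta ) \lambda ( z - z_1 ) - ( \lambda' - \lambda ) ( z - z_1 ) \leq - \delta + \eta z_2 \leq - \delta / 2.
\end{equation*}
Thus $\pi_\beta( K z_- \leq \theta \leq K z_+ ) \leq e^{ -K }$ for $\beta \geq 1 / \mu$.
For $\beta = 1$ the same comparison holds with $z_2$ in place of $z_1$.
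This proves the last claim of the theorem, with $\theta_0 = K z_1$ and $\theta_1 = K z_2$.

By Lemma \ref{lem_basic}(a) and (b), part (d) of that lemma applies with $p = \theta_* \psi_n'( \theta_* ) - \beta M$.
If $\beta < 1 / \mu$, then $\beta M \leq 16 K$, and $\theta_* = K z_1$ gives $p \geq \mu K \lambda z_1 / 2 - O( K )$.
Hence
\begin{equation}\label{hot}
\pi_\beta( \theta \geq K z_- ) \leq e^{ -K } \quad \text{for } \beta < 1 / \mu,
\end{equation}
which completes the bound on the valley.
Likewise, $\beta = 1$ and $\theta_* = K \overline z / 2$ give $p \geq \mu K - O( K )$, so $\pi( \theta \geq K \overline z ) \leq e^{ -K }$.

\emph{The two sides.}
Let $P_N := \pi( K z_+ < \theta < K \overline z )$.
For the largest admissible $N$ we have $\varepsilon := \lambda' - \lambda \geq \eta / 2$.
Then $\Phi( z ) - \lambda' z$ equals $V - \varepsilon z_1$ at $z_1$, and is at most $V - \varepsilon z_+$ on $[ z_+, \overline z ]$.
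Thus $P_N \leq e^{ -K }$.

For the smallest admissible $N$ we have $\varepsilon := \lambda - \lambda' \geq \eta / 2$.
Then $\Phi( z ) - \lambda' z$ equals $V + \varepsilon z_2$ at $z_2$, and is at most $V + \varepsilon z_+$ on $[ \underline z, z_+ ]$.
For $z < \underline z$ we have $G_1( K z ) e^{ - \psi_n( K z ) } \leq G_1( K \underline z )$, so the upper bound in \eqref{profile} holds with $\Phi( \underline z ) \leq V$ in the braces.
Thus $P_N \geq 1 - 2 e^{ -K }$.

Finally, $q_{ n + 1 } = \binom{ n + 1 }{ 2 } ( 1 + \theta / n )$ and $K / n \leq e^{ - \lambda \mu / 2 }$, so Lemma \ref{lem_step} gives
\begin{equation*}
P_{ N + 1 } \geq \frac{ 1 - 6 K / n }{ 1 + K \overline z / n } P_N \geq 0.9 P_N.
\end{equation*}
The first admissible $N$ with $P_N \leq 1 / 2$ therefore has $P_N \geq 0.45$.
It also has $\pi( \theta < K z_- ) \geq 1 / 2 - 2 e^{ -K }$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_slow}]
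Let $f$ equal $0$ for $\theta \leq K z_-$ and $1$ for $\theta \geq K z_+$, and be linear in $\theta$ in between.
We find sets $\cB_\beta$ of exponentially small mass for which the hypotheses of Proposition \ref{prop_flux} hold with $\alpha = 1$.
For $\beta < 1 / \mu$, take $\cB_\beta := \{ \theta \geq K z_- \}$ and use \eqref{hot}.

Let $\beta \geq 1 / \mu$.
Under $\pi_\beta$, conditionally on the tree, $\beta \theta L / 2$ has the Gamma$( \beta M + 1, 1 )$ law.
Conditionally on $E_n$ and $\mathbf{x} := \theta \t_n$, the density of $\theta$ is proportional to $\theta^{ 1 - n } e^{ - \beta U( \mathbf{x} ) / \theta }$.
Hence $\beta U( \t_n ) = \beta U( \mathbf{x} ) / \theta$ has the Gamma$( n - 2, 1 )$ law.
Both shape parameters are at least $K$.

Fix $\varepsilon \in ( 0, 1 )$ with $( 1 + \varepsilon ) / ( 1 - \varepsilon ) < z_+ / z_-$.
Let $\cB_\beta$ be the set on which $\theta \in [ K z_-, K z_+ ]$, or one of these two gamma variables differs from its mean by more than a fraction $\varepsilon$.
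By Theorem \ref{thm_valley} and the Chernoff bound, $\pi_\beta( \cB_\beta ) \leq e^{ - c' n }$ for a constant $c' > 0$ which does not depend on $\beta$.

Consider an update between two states outside $\cB_\beta$.
It changes each of $\theta L$ and $U$ by a factor of at most $( 1 + \varepsilon ) / ( 1 - \varepsilon )$ in either direction.
Being blockwise, it preserves one of $\theta$, $L$ and $\theta U$.
In each case $\theta$ changes by a factor of less than $z_+ / z_-$, so $f$ does not change.

Now run the coupled system in stationarity, and let $F_t := \sum_i f( X_t^i )$.
Permutations do not change $F_t$, and each component is marginally stationary.
The proof of Proposition \ref{prop_flux} therefore gives $\bbE | F_t - F_0 | \leq 3 R \omega t e^{ - c' n / 2 }$.
Let $S_t$ be the number of components with $\theta > K z_+$.
At any fixed time, $S_t = F_t$ with probability at least $1 - R e^{ - c' n }$.
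Hence, for a suitable $c > 0$ and large $n$,
\begin{equation*}
\mathbb{P}( S_t \neq S_0 ) \leq \tfrac{ 1 }{ 3 } R ( 1 + \omega t ) e^{ - c n }.
\end{equation*}

The variable $S_0$ is a sum of independent Bernoulli variables, the first of which has mean in $[ 1 / 3, 2 / 3 ]$.
Its atoms are thus at most $2 / 3$, and so there is a set $\mathcal{J}$ of integers with $\mathbb{P}( S_0 \in \mathcal{J} ) \in [ 1 / 3, 2 / 3 ]$.
Start from the stationary law conditioned on $S_0 \in \mathcal{J}$.
Then $S_t \in \mathcal{J}$ with probability at least $1 - R ( 1 + \omega t ) e^{ - c n }$, while this event has stationary probability at most $2 / 3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_depth}]
Let $\theta_0 < \theta < \theta_1$.
By Lemma \ref{lem_basic}(c), $\ell$ is nondecreasing below $M / ( n - 1 )$ and nonincreasing above $M$.
For the first claim we may therefore assume that $\theta$ lies between these two points.
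With $\theta' := \max\{ \theta_0, M / ( n - 1 ) \}$, Lemma \ref{lem_basic}(a) gives $\ell( \theta ) \geq ( \theta' / \theta )^{ n - 1 } \ell( \theta' ) \geq n^{ -n } \ell( \theta_0 )$.

\emph{Resolved data.}
The density does not depend on the ranked topology inside a clade of identical sequences.
Up to a constant, we may replace each such clade by a fixed caterpillar.
Then
\begin{equation*}
\ell( \theta ) = \int \prod_\gamma ( \theta l_\gamma( h ) )^{ m_\gamma } e^{ - U( h ) - \theta L( h ) / 2 } \rmd h,
\end{equation*}
where the integral is over the node heights of one unranked topology.
Take two height vectors $h^0$ and $h^1$ and $\alpha \in ( 0, 1 )$, and put $h^\alpha_v := ( h_v^0 )^{ 1 - \alpha } ( h_v^1 )^\alpha$ and $\theta_\alpha := \theta_0^{ 1 - \alpha } \theta_1^\alpha$.
H\"older's inequality gives $l_\gamma( h^\alpha ) \geq l_\gamma( h^0 )^{ 1 - \alpha } l_\gamma( h^1 )^\alpha$.
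By \eqref{heights} and the AM--GM inequality, $\theta_\alpha L( h^\alpha ) \leq ( 1 - \alpha ) \theta_0 L( h^0 ) + \alpha \theta_1 L( h^1 )$.

Let $r_0$ and $r_1$ attain the minimum in \eqref{heights} for $h^0$ and $h^1$.
Let $r$ rank the nodes in increasing order of $\min\{ r_0, r_1 \}$.
Then $r \leq 2 \min\{ r_0, r_1 \} \leq 2 r_0^{ 1 - \alpha } r_1^\alpha$, and so
\begin{equation*}
U( h^\alpha ) / 2 \leq \sum_v ( r_0( v ) h_v^0 )^{ 1 - \alpha } ( r_1( v ) h_v^1 )^\alpha \leq ( 1 - \alpha ) U( h^0 ) + \alpha U( h^1 ).
\end{equation*}
The Pr\'ekopa--Leindler inequality \cite{Gar02} states that nonnegative functions with $\phi( ( 1 - \alpha ) x + \alpha y ) \geq \phi_0( x )^{ 1 - \alpha } \phi_1( y )^\alpha$ for all $x, y$ satisfy $\int \phi \geq ( \int \phi_0 )^{ 1 - \alpha } ( \int \phi_1 )^\alpha$.
We apply it in the variables $\log h_v$, whose Jacobian is log-linear, to get
\begin{equation*}
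\ell( \theta_0 )^{ 1 - \alpha } \ell( \theta_1 )^\alpha \leq \int \prod_\gamma ( \theta_\alpha l_\gamma )^{ m_\gamma } e^{ - U / 2 - \theta_\alpha L / 2 } \rmd h = 2^{ n - 1 } \ell( 2 \theta_\alpha ).
\end{equation*}
This covers $\theta > 2 \theta_0$.
For $\theta \leq 2 \theta_0$, Lemma \ref{lem_basic}(a) gives $\ell( \theta_0 ) \leq 2^{ n - 1 } \ell( \theta )$.

\emph{The Gibbs sampler.}
We use the following standard bound.
Suppose that a reversible kernel on $\R$ has a stationary density $p$ and distribution function $F$ with $p \geq \iota \min\{ F, 1 - F \}$.
Suppose also that its transition laws from points at distance at most $d$ are within $1 / 2$ in total variation, where $\iota d \leq 1$.
Then its spectral gap is at least a universal constant times $( \iota d )^2$.
This combines the one-dimensional isoperimetric inequality of \cite{BH97}, the conductance argument of \cite{Lov99} and Cheeger's inequality \cite{LS88}.

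We apply it to $u = \log \theta$, whose density is $p = \theta \ell( \theta )$.
The chain is reversible because it is a marginal of a two-block Gibbs sampler.
The conditional log-density of the tree has $u$-derivative $\bbE_\pi[ \theta L / 2 \mid \theta ] - \theta L / 2$.
By Lemma \ref{lem_basic}(c), the conditional law of the tree is thus $( M + n )$-Lipschitz in $u$ for total variation, and we can take $d = 1 / ( 2 ( M + n ) )$.

If $\ell \leq \Delta \ell( \theta )$ on $( 0, \theta )$, then $F \leq \Delta p$ at $u$.
Otherwise $\theta > M / ( n - 1 )$, and $\ell \leq \Delta \ell( \theta )$ on $( \theta, \infty )$ by the definition of $\Delta$.
By Lemma \ref{lem_basic}(c), $x^2 \ell( x )$ is nonincreasing for $x \geq 9 M$, and so for $x \geq 9 n \theta$.
Splitting the integral at $9 n \theta$ gives $1 - F \leq 18 n \Delta p$.
Hence we can take $\iota = 1 / ( 18 n \Delta )$.
\end{proof}

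\begin{proof}[Proof of Theorem \ref{thm_clock}]
Implied constants in this proof are absolute, $\Lambda$ is large, and $n$ is large in terms of $\Lambda$.
For a long branch, let $\xi_\gamma := m_\gamma - m$.
The sum $\sum_\gamma \xi_\gamma^2$ has mean $( 2 + o( 1 ) ) s m$ and variance $O( s m^2 )$.
With probability tending to one, therefore, only long branches carry mutations and
\begin{equation}\label{good_data}
\sum_\gamma \xi_\gamma^2 \leq 3 s m, \qquad \text{whence} \qquad \max_\gamma | \xi_\gamma | = o( m ), \quad \sum_\gamma | \xi_\gamma | = O( \Lambda^{ 3 / 2 } s^2 ).
\end{equation}
Fix such data.
The consistent trees are those in which $A$, $B$ and $C$ are clades.
Their long branches are those above $A$, $B$, $C$ and the leaves outside $C$.

\emph{Coordinates.}
From now on, multiply all heights and lengths by $\theta / 2$; only $h_A$ and $h_B$ keep their original units.
The posterior density becomes proportional to $\theta^{ 1 - n } \prod_\gamma l_\gamma^{ m_\gamma } \exp( - L - 2 U / \theta )$.
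Fix the ranked topology of $C$ and the unranked topology outside it.
All estimates below are uniform in this choice.

Let $\sigma_k$ be the time during which $C$ has $k$ lineages, for $2 \leq k \leq N$.
Let $y \in ( 0, \infty )^{ 2 s - 4 }$ list the lengths of the branches outside $C$ which are not long.
Let $a$, $b$ and $h$ be the heights of $A$, $B$ and the root.
The change from node heights to $( \sigma, y, a, b, h )$ has unit Jacobian, and the only constraint is that long branches have positive length.
Write $| \cdot |$ for the $L^1$-norm, and put $w := | y | + | \sigma |$.
The $s - 1$ internal nodes of $A$ outside $C$ have heights in $[ a - | y |, a ]$, and the $s$ long branches inside $A$ have lengths in $[ a - w, a ]$.
The same holds for $B$.
Define $z$ and $u = ( u_1, u_2, u_3 )$ by
\begin{equation*}
\theta = \Lambda s^2 z, \qquad ( a, b, h ) = ( m, m, 2 m ) + \Lambda^2 s \, u.
\end{equation*}
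Until the marginal law of $\theta$ is considered, we fix $z \geq 1 / 2$.

\emph{The prior.}
Split the sum over pairs in \eqref{heights} into three parts.
Pairs inside $C$ give $\sum_k \binom{ k }{ 2 } \sigma_k$.
Mixed pairs give at most $( 2 s - 1 ) \sum_k ( k - 1 ) \sigma_k$, with equality unless $\min\{ a, b \} < w$.
Pairs outside $C$ give
\begin{equation*}
U' = h + \Big\{ \binom{ s }{ 2 } + s - 1 \Big\} ( a + b ) + ( s - 1 )^2 \min\{ a, b \} + O( s^2 w ).
\end{equation*}
With $U_* := m ( 2 s^2 - s + 1 )$, this reads
\begin{equation}\label{prior_expansion}
\frac{ 2 ( U' - U_* ) }{ \theta } = \frac{ \Lambda s }{ z } \big( \max\{ u_1, u_2 \} + 3 \min\{ u_1, u_2 \} \big) + O\Big( \Lambda | u | + \frac{ w }{ \Lambda } \Big).
\end{equation}
Let $r_k^0 := 2 q_k / \theta \geq k$ and $r_k := r_k^0 + 2 ( 2 s - 1 ) ( k - 1 ) / \theta$.
Then
\begin{equation}\label{r_ratio}
1 \leq \prod_{ k = 2 }^N \frac{ r_k }{ r_k^0 } \leq \exp\Big( \sum_{ k = 2 }^N \frac{ 4 s }{ k - 1 + \theta } \Big) = e^{ O( \Lambda s ) }.
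\end{equation}
Put $f_\gamma( l ) := m_\gamma \log( l / m ) - ( l - m )$ for each long branch.
The posterior density is proportional to
\begin{equation}\label{clock_density}
\theta^{ 1 - n } e^{ - 2 U_* / \theta } \exp\Big( - \sum_k r_k \sigma_k - | y | + Y + W \Big), \qquad W := \sum_\gamma f_\gamma( l_\gamma ) - \frac{ 2 ( U' - U_* ) }{ \theta },
\end{equation}
where $0 \leq Y \leq \sum_k ( r_k - r_k^0 ) \sigma_k$, and $Y = 0$ unless $\min\{ a, b \} < w$.

\emph{The likelihood.}
For $| \rho | \leq 1 / s$, maximizing over $l$ and using \eqref{good_data} gives
\begin{equation}\label{tilt}
f_\gamma( l ) + \rho ( l - m ) \leq m_\gamma \log \frac{ m_\gamma }{ ( 1 - \rho ) m } - m_\gamma + ( 1 - \rho ) m = ( 1 + o( 1 ) ) \frac{ ( \xi_\gamma + \rho m )^2 }{ 2 m }.
\end{equation}
Take $\rho = p / ( \Lambda s )$ with $| p | \leq 7$, and sum over the long branches inside $A$.
By \eqref{good_data}, their contribution to $W$ is at most
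\begin{equation*}
- \Lambda s ( p u_1 - p^2 / 2 ) + O( \sqrt{ \Lambda } s + w / \Lambda ).
\end{equation*}
Optimize over $p$, writing $H( x ) := \max_{ | p | \leq 7 } ( p x - p^2 / 2 )$, and do the same for $B$.
For the branch above $A$, \eqref{tilt} with $\rho = \pm 1 / s$ gives $f_\gamma \leq - \Lambda^2 | u_3 - u_1 | + O( s )$.
For the branch above $B$, $\rho = 0$ gives $f_\gamma \leq O( s )$.
Together with \eqref{prior_expansion}, these bounds give
\begin{equation}\label{w_upper}
W \leq \Lambda s \Psi - | u_3 - u_1 | + w / 4 + O\big( \sqrt{ \Lambda } s + \Lambda | u_1 | + \Lambda | u_2 | \big),
\end{equation}
where $\Psi := - H( u_1 ) - H( u_2 ) - ( \max\{ u_1, u_2 \} + 3 \min\{ u_1, u_2 \} ) / z$.
We have $- H( x ) - p x \leq p^2 / 2$ for $| p | \leq 7$, and $H( x ) \geq 7 | x | - 49 / 2$.
Also $\max + 3 \min = 2 ( u_1 + u_2 ) - | u_1 - u_2 |$ and $3 / z \leq 6$.
Therefore
\begin{equation}\label{psi_bounds}
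\Psi \leq \frac{ 5 }{ z^2 }, \qquad \Psi \leq \frac{ 4 }{ z^2 } + \frac{ | u_1 - u_2 | }{ z }, \qquad \Psi \leq 49 - | u_1 | - | u_2 |.
\end{equation}

\emph{Integration at fixed $\theta$.}
Let $S( \theta ) := \theta^{ 1 - n } \exp( - 2 U_* / \theta + 5 \Lambda s / z^2 ) \prod_{ k = 2 }^N r_k^{ -1 }$.
Consider the region in which $y \in ( 0, 1 )^{ 2 s - 4 }$, $| \sigma | \leq s$, and each of $a$, $b$ and $h$ is within 1 of its value at $u = ( - 1 / z, - 3 / z, 0 )$.
There $w \leq 3 s$, and Taylor expansion gives
\begin{equation*}
f_\gamma( l_\gamma ) = \frac{ \xi_\gamma ( l_\gamma - m ) }{ m } - ( 1 + o( 1 ) ) \frac{ ( l_\gamma - m )^2 }{ 2 m }, \qquad l_\gamma - m = O( \Lambda^2 s ).
\end{equation*}
By \eqref{good_data}, $\sum_\gamma f_\gamma = - 5 \Lambda s / z^2 + O( \sqrt{ \Lambda } s )$.
By \eqref{prior_expansion}, $W = 5 \Lambda s / z^2 + O( \sqrt{ \Lambda } s )$.
Independent $\sigma_k \sim \operatorname{Exp}( r_k )$ have $\bbE | \sigma | \leq \log n$, so $| \sigma | \leq s$ with probability at least $1 / 2$.
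The integral of \eqref{clock_density} over the region is thus at least $S( \theta ) e^{ - O( \sqrt{ \Lambda } s ) }$.
The same holds with $u_1$ and $u_2$ exchanged.

For upper bounds, note that $r_k \geq k$ implies
\begin{equation}\label{width}
\int \exp\Big( - \sum_k r_k \sigma_k - | y | + \frac{ w }{ 2 } \Big) \rmd \sigma \, \rmd y \leq 4^s n \prod_k r_k^{ -1 },
\end{equation}
and likewise with $r_k^0$ in place of $r_k$.
Compared with \eqref{w_upper}, this leaves a spare factor $e^{ - w / 4 }$.
When $| u_1 | + | u_2 | \geq 100$, the last bound in \eqref{psi_bounds} shows that $\Lambda s \Psi + O( \Lambda | u_1 | + \Lambda | u_2 | )$ is at most $- \Lambda s ( | u_1 | + | u_2 | ) / 2$.
Integration over $( a, b, h )$ therefore costs only a polynomial factor.

If $Y > 0$, then $w \geq m / 2$ or $\min\{ u_1, u_2 \} \leq - \Lambda s / 2$.
Bounding $Y$ replaces $r_k$ by $r_k^0$, at the cost \eqref{r_ratio}.
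It follows that $\{ Y > 0 \}$ contributes at most $S( \theta ) e^{ - s^2 }$.
On $\{ Y = 0 \}$, \eqref{w_upper}--\eqref{width} bound the integral of \eqref{clock_density} by $S( \theta ) e^{ O( \sqrt{ \Lambda } s ) }$.
This bound improves by a factor $e^{ - \Lambda s / 4 }$ on $\{ w > \Lambda s \}$.
If $z \leq 8$, it improves by a factor $e^{ - \Lambda s / 128 }$ on $\{ | u_1 - u_2 | \leq 1 / 16 \}$, because there $\Psi \leq 9 / ( 2 z^2 ) \leq 5 / z^2 - 1 / 128$.

\emph{The marginal law of $\theta$.}
We have shown that $\ell( \theta ) \propto S( \theta ) e^{ O( \sqrt{ \Lambda } s ) }$ for $z \geq 1 / 2$.
Moreover,
\begin{equation*}
\theta^{ 1 - n } \prod_{ k = 2 }^N \frac{ 1 }{ r_k^0 } \propto e^{ - \psi_n( \theta ) } \prod_{ j = N }^{ n - 1 } \Big( 1 + \frac{ j }{ \theta } \Big) = e^{ - \psi_n( \theta ) + O( \Lambda s ) }.
\end{equation*}
By \eqref{marginal} and \eqref{r_ratio}, we may therefore normalize $G_1$ so that $\log G_1( \theta ) = - 4 \Lambda^2 s^2 / z + o( s^2 )$, uniformly in $z \geq 1 / 2$.
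Lemma \ref{lem_basic}(b) gives $\psi_n( \theta ) = \Lambda^2 s^2 z + O( \Lambda s^2 )$ for $z \in [ 1 / 2, 8 ]$.
So $G_1 e^{ - \psi_n }$ has integral at least $\exp\{ - 4 \Lambda^2 s^2 - O( \Lambda s^2 ) \}$ near $z = 2$.
Its integral over $\{ z \notin [ 1 / 2, 8 ] \}$ is at most $\exp\{ - 8 \Lambda^2 s^2 + O( \Lambda s^2 ) \}$.
Here we use that $G_1$ is nondecreasing for $z < 1 / 2$, and that $\theta^2 e^{ - \psi_n( \theta ) }$ is nonincreasing for $z > 8$.
Hence $\pi( z \notin [ 1 / 2, 8 ] ) \leq e^{ - s^2 }$.

\emph{The bottleneck.}
Let
\begin{equation*}
\cM_\pm := \{ 1 / 2 \leq z \leq 8, \; w \leq \Lambda s, \; \pm ( u_1 - u_2 ) > 1 / 16 \},
\end{equation*}
and let $\cB$ be the complement of their union.
For $z \in [ 1 / 2, 8 ]$, the two regions used for the lower bound lie in $\cM_+$ and $\cM_-$.
The estimates above thus give
\begin{equation}\label{masses}
\pi( \cM_\pm ) \geq e^{ - O( \sqrt{ \Lambda } s ) }, \qquad \pi( \cB ) \leq e^{ - \Lambda s / 128 + O( \sqrt{ \Lambda } s ) }.
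\end{equation}
On $\cM_\pm$ we have $\pm ( h_A - h_B ) \geq \Lambda / ( 64 s ) > 1 / s$.
Let $f$ be $( 1 + s ( h_A - h_B ) ) / 2$, truncated to $[ 0, 1 ]$.
Between updates, $h_A$ and $h_B$ are continuous and are always partial sums of $\t_n$.
Hence the first hypothesis of Proposition \ref{prop_flux} holds with $\alpha = n s$.

For the second, we check that no update passes between $\cM_+$ and $\cM_-$.
An update of the first kind preserves the sign of $h_A - h_B$.
Choose $c$ so that $c \sqrt{ n } \leq s - 2$.
An update of the second kind then preserves $\theta$, the pendant length of some leaf in $A \setminus C$, and that of some leaf in $B$.
If $w \leq \Lambda s$ before and after it, then $a$ and $b$ each change by at most $\Lambda s$.
Thus $u_1 - u_2$ changes by at most $2 / \Lambda < 1 / 8$, as required.

A path which starts in $\cM_\pm$ and does not keep the sign of $h_A - h_B$ moves $f$ by at least $1 / 2$.
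By Proposition \ref{prop_flux}, the conditional probability that this happens by time $t$ is at most
\begin{equation*}
2 ( n s + 2 ) \, \omega t \, \pi( \cB )^{ 1 / 2 } / \pi( \cM_\pm ).
\end{equation*}
By \eqref{masses}, this is at most $\omega t e^{ -s } \leq \omega t e^{ - c \sqrt{ n } }$ when $\Lambda$ is large.
One of the two signs has posterior probability at most $1 / 2$, which gives the bound on the mixing time.
\end{proof}

\begin{thebibliography}{CHHP00}

\bibitem[BFR19]{BFR19} J.~Bierkens, P.~Fearnhead, and G.~Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.}, 47, 2019.

\bibitem[BH97]{BH97} S.~G. Bobkov and C.~Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.}, 25, 1997.

\bibitem[BR04]{BR04} N.~Bhatnagar and D.~Randall. Torpid mixing of simulated tempering on the Potts model. In \emph{Proceedings of SODA}, 2004.

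\bibitem[Che26]{Che26} A.~Chevallier. Establishing an $\Omega(\sqrt{d})$ complexity lower bound for PDMP samplers and how to break it: a sub-$\sqrt{d}$ algorithm for Gaussian-tailed targets. arXiv:2606.19909, 2026.

\bibitem[CHHP00]{CHHP00} B.~Chor, M.~D. Hendy, B.~R. Holland, and D.~Penny. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. \emph{Mol. Biol. Evol.}, 17, 2000.

\bibitem[CLP99]{CLP99} F.~Chen, L.~Lov\'asz, and I.~Pak. Lifting Markov chains to speed up mixing. In \emph{Proceedings of STOC}, 1999.

\bibitem[DM17]{DM17} V.~Dinh and F.~A. Matsen~IV. The shape of the one-dimensional phylogenetic likelihood function. \emph{Ann. Appl. Probab.}, 27, 2017.

\bibitem[EG87]{EG87} S.~N. Ethier and R.~C. Griffiths. The infinitely-many-sites model as a measure-valued diffusion. \emph{Ann. Probab.}, 15, 1987.

\bibitem[FT26]{FT26} V.~F\'eray and L.~Teyssier. The Aldous chain on cladograms mixes in order $n^2$ steps. arXiv:2609.16955, 2026.

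\bibitem[Gar02]{Gar02} R.~J. Gardner. The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.}, 39, 2002.

\bibitem[GD16]{GD16} A.~Gavryushkin and A.~J. Drummond. The space of ultrametric phylogenetic trees. \emph{J. Theoret. Biol.}, 403, 2016.

\bibitem[Gey91]{Gey91} C.~J. Geyer. Markov chain Monte Carlo maximum likelihood. In \emph{Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface}, 1991.

\bibitem[GJ99]{GJ99} V.~K. Gore and M.~R. Jerrum. The Swendsen--Wang process does not always mix rapidly. \emph{J. Stat. Phys.}, 97, 1999.

\bibitem[GT94]{GT94} R.~C. Griffiths and S.~Tavar\'e. Ancestral inference in population genetics. \emph{Statist. Sci.}, 9, 1994.

\bibitem[Kin82]{Kin82} J.~F.~C. Kingman. The coalescent. \emph{Stochastic Process. Appl.}, 13, 1982.

\bibitem[Kos22]{Kos22} J.~Koskela. Zig-zag sampling for discrete structures and non-reversible phylogenetic MCMC. \emph{J. Comput. Graph. Statist.}, 31, 2022. arXiv:2004.08807.

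\bibitem[LL26]{LL26} J.~Lu and Y.~Luo. R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity. arXiv:2611.03921, 2026.

\bibitem[Lov99]{Lov99} L.~Lov\'asz. Hit-and-run mixes fast. \emph{Math. Program.}, 86, 1999.

\bibitem[LS88]{LS88} G.~F. Lawler and A.~D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.}, 309, 1988.

\bibitem[MV06]{MV06} E.~Mossel and E.~Vigoda. Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. \emph{Ann. Appl. Probab.}, 16, 2006.

\bibitem[SD00]{SD00} M.~Stephens and P.~Donnelly. Inference in molecular population genetics. \emph{J. R. Stat. Soc. B}, 62, 2000.

\bibitem[SP22]{SP22} M.~Simper and J.~A. Palacios. An adjacent-swap Markov chain on coalescent trees. \emph{J. Appl. Probab.}, 59, 2022. arXiv:2012.08030.

\bibitem[Ste94]{Ste94} M.~Steel. The maximum likelihood point for a phylogenetic tree is not unique. \emph{Syst. Biol.}, 43, 1994.

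\bibitem[SV07]{SV07} D.~\v{S}tefankovi\v{c} and E.~Vigoda. Pitfalls of heterogeneous processes for phylogenetic reconstruction. \emph{Syst. Biol.}, 56, 2007.

\bibitem[SV11]{SV11} D.~\v{S}tefankovi\v{c} and E.~Vigoda. Fast convergence of Markov chain Monte Carlo algorithms for phylogenetic reconstruction with homogeneous data on closely related species. \emph{SIAM J. Discrete Math.}, 25, 2011. arXiv:1003.5964.

\bibitem[VR23]{VR23} G.~Vasdekis and G.~O. Roberts. Speed up zig-zag. \emph{Ann. Appl. Probab.}, 33, 2023. arXiv:2103.16620.

\bibitem[Wat75]{Wat75} G.~A. Watterson. On the number of segregating sites in genetical models without recombination. \emph{Theor. Popul. Biol.}, 7, 1975.

\bibitem[WSH09]{WSH09} D.~B. Woodard, S.~C. Schmidler, and M.~Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.}, 14, 2009.

\end{thebibliography}

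\end{document}
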